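# A Short Proof of Sielken's Theorem on Stopping the Robbins–Monro Procedure

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Stochastic approximation began with the following problem of Robbins and Monro [13]. At each real level $x$ an experiment yields a random response $Y(x)$ with unknown mean $M(x)$, and one seeks the unique level $\theta$ at which $M(\theta)=\alpha$. Their procedure (RM), with steps $A/n$, starts from a constant $x_1$ and sets

$$x_{n+1}=x_n+(A/n)(\alpha-y_n), \tag{1.1}$$

where $y_n$ is the response observed at $x_n$. Under suitable conditions, Blum [3] proved that $x_n\to\theta$ with probability one and Sacks [16] proved asymptotic normality. Burkholder [4] gave consistent estimators of the constants in the limiting variance.

From these three results Sielken [17] built a stopping time $N_{d,\gamma}$ and showed that, under conditions C1–C12 below,

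$$\lim_{d\to0}P(|x_{N_{d,\gamma}+1}-\theta|\le d)=1-2\gamma .$$

The difficulty is to carry the normal limit over to a random index. Sielken solves the linearized recursion by means of products and adapts the estimates inside Sacks's proof to that index. He then verifies Anscombe's condition [1] for a weighted sum of the errors, by splitting it into four terms and applying an inequality of Csörgő [6].

The other route known to me goes through a functional central limit theorem. McLeish [10] proved one for RM and deduced normality at certain random times. Glynn and Whitt [7] showed in general that such a theorem and a strongly consistent variance estimator yield valid stopping rules. The recent extension by Blanchet, Glynn and Yang [2] also starts from a functional limit theorem. These results have wider scope, but they require weak convergence of the whole rescaled path.

This paper proves Sielken's theorem, under his conditions, without solving the recursion at the random index and without a functional limit theorem. The observation is that $o(m)$ steps of (1.1), taken from time $m$, move the iterate by only $o(m^{-1/2})$ in probability. This follows from the single inequality (4.2) and Kolmogorov's inequality. Section 4 contains the whole argument, starting from the same three classical results as [17] and using only their statements. So that no work is hidden in those citations, Section 5 proves all three from textbook martingale theorems.

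The ingredients are not new. Comparing a random index with a nearby fixed one is Anscombe's idea, and Kolmogorov's inequality is used for this purpose by Rényi [12]. Inequality (4.2) is a short-interval form of the Gronwall bounds familiar from tightness proofs for stochastic approximation; see [9]. The simplification comes from applying it to the nonlinear iterates themselves, where it is the only estimate needed.

## 2. Notation

Put $Z(x)=Y(x)-M(x)$, $v(x)=E[Z(x)^2]$ and $L(x,R)=E[Z(x)^2;\,|Z(x)|>R]$. The conditions are those of [17], with the same numbering.

C1: $0<\gamma<\frac12$.

C2: The constants $c_n$ are positive, and $n^\lambda c_n\to c$ for some $c>0$ and $0<\lambda<\frac12$.

C3: $2A\alpha_1>1$, with $\alpha_1$ as in C10.

C4: $M$ is a Borel function.

C5: For $0<\varepsilon<1$, the function $M-\alpha$ has a positive infimum on $(\theta+\varepsilon,\theta+\varepsilon^{-1})$ and a negative supremum on $(\theta-\varepsilon^{-1},\theta-\varepsilon)$.

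C6: $|M(x)-\alpha|\le K_1+K_2|x-\theta|$ for all $x$, with constants $K_1,K_2$.

C7: $w=\sup_x v(x)$ is finite.

C8: $v$ is continuous at $\theta$, and $\sigma^2=v(\theta)>0$.

C9: $\lim_{R\to\infty}\lim_{\delta\downarrow0}\sup_{|x-\theta|\le\delta}L(x,R)=0$.

C10: $M(\theta)=\alpha$, and $M$ has a derivative $\alpha_1>0$ at $\theta$.

C11: $P(Y(x)\le y)$ is a Borel function of $x$ for each $y$.

C12: On some neighborhood of $\theta$, each absolute moment of $Z(x)$ is bounded in $x$.

Two responses are observed at step $n$. Given $\mathcal F_n=\sigma(y_1,\dots,y_{n-1})$, the response $y_n$ has the law of $Y(x_n)$. Given $y_1,\dots,y_n,y_1'',\dots,y_{n-1}''$, the response $y_n''$ has the law of $Y(x_n+c_n)$. Consequently each of the sequences

$$Z_n=y_n-M(x_n),\qquad Z_n''=y_n''-M(x_n+c_n)$$

consists of martingale differences with conditional variances at most $w$. The starting point $x_1$ is arbitrary. The symbol $\Rightarrow$ denotes convergence in distribution, and $K_\gamma>0$ is the upper $\gamma$ point of the standard normal law.

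## 3. Confidence Intervals of Prescribed Length for RM

Let $V=A^2\sigma^2/(2A\alpha_1-1)$. Burkholder's estimators of $\alpha_1$ and $\sigma^2$ are

$$t_n=\max\Big[\frac1{2A},\ \frac1n\sum_{j=1}^n\frac{y_j''-y_j}{c_j}\Big],\qquad s_n^2=\frac1{2n}\sum_{j=1}^n\big[(y_j''-\alpha)^2+(y_j-\alpha)^2\big].$$

The three classical results, valid under C2–C12, are

$$x_n\to\theta\quad\text{w.p.1}, \tag{3.1}$$

$$n^{1/2}(x_n-\theta)\Rightarrow\mathcal N(0,V), \tag{3.2}$$

$$t_n\to\alpha_1\quad\text{and}\quad s_n^2\to\sigma^2\quad\text{w.p.1}. \tag{3.3}$$

Put $V_n=A^2s_n^2/(2At_n-1)$, with $V_n=\infty$ when the denominator vanishes. If $s_n^2=0$, then $y_j''=y_j=\alpha$ for all $j\le n$, and the denominator does vanish. Hence

$$0<V_n\le\infty\ \text{ for all } n,\qquad V_n\to V\quad\text{w.p.1}. \tag{3.4}$$

Sielken's stopping time is

$$N_{d,\gamma}=\min\{n\ge1:\ nd^2\ge K_\gamma^2V_n\}.$$

**Theorem 1** (Sielken). *Under* C1–C12, $\ d^2N_{d,\gamma}\to K_\gamma^2V$ *w.p.1 as* $d\to0$.

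**Theorem 2** (Sielken). *Under* C1–C12,

$$\lim_{d\to0}P(|x_{N_{d,\gamma}+1}-\theta|\le d)=1-2\gamma .$$

The proofs use the estimators only through (3.4). They therefore also cover the variant in [17] that replaces $s_n^2$ by $\max(k_n,s_n^2)$, where $0<k_n\to0$.

To control the error in the mean response, Sielken uses a second stopping time,

$$T_{d,\gamma}=\min\{n\ge1:\ nd^2\ge K_\gamma^2t_n^2V_n\}.$$

The same argument gives his results for it: under C1–C12, as $d\to0$,

$$d^2T_{d,\gamma}\to K_\gamma^2\alpha_1^2V\quad\text{w.p.1},\qquad P\big(|M(x_{T_{d,\gamma}+1})-\alpha|\le d\big)\to1-2\gamma. \tag{3.5}$$

## 4. Proofs of Theorems 1 and 2

By translation we may take $\theta=\alpha=0$ from now on. Define $h(x)=M(x)/x$ for $x\ne0$ and $h(0)=\alpha_1$. By C10, $h$ is continuous at $0$. By C6 it is bounded outside each neighborhood of $0$, and by C5 it is positive. Thus, for some constant $B$,

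$$M(x)=h(x)x,\qquad 0<h(x)\le B\quad\text{for all }x. \tag{4.1}$$

**Lemma 1.** *Assume* C7, (3.2) *and* (4.1). *Let* $N=N_d$ *be positive integer valued random variables and* $\nu=\nu_d$ *constants such that, as* $d\to0$, $\nu\to\infty$ *and* $N/\nu\to1$ *in probability. Then* $\nu^{1/2}x_{N+1}\Rightarrow\mathcal N(0,V)$.

*Proof.* Let $\delta=\delta_d>0$ tend to zero so slowly that $P(|N+1-\nu|\le\delta\nu)\to1$. Put $m=\lfloor(1-\delta)\nu\rfloor$ and $l=\lceil(1+\delta)\nu\rceil-m$. Then $m/\nu\to1$, $l/m\to0$, and $P(m\le N+1\le m+l)\to1$. Set

$$\Delta=\max_{m\le k\le m+l}|x_k-x_m|,\qquad S=\max_{m<k\le m+l}\Big|\sum_{j=m}^{k-1}\frac{Z_j}j\Big|.$$

By (1.1),

$$x_k-x_m=-A\sum_{j=m}^{k-1}\frac{M(x_j)+Z_j}{j}.$$

For $k\le m+l$ this sum has at most $l$ terms, and in each of them $|M(x_j)|\le B(|x_m|+\Delta)$. Therefore

$$\Delta\le\rho\,(|x_m|+\Delta)+AS,\qquad\text{where }\rho=ABl/m\to0. \tag{4.2}$$

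Kolmogorov's inequality for martingales gives, for each $\varepsilon>0$,

$$P(m^{1/2}S\ge\varepsilon)\le\frac{m}{\varepsilon^2}\sum_{j=m}^{m+l-1}\frac{w}{j^2}\le\frac{wl}{\varepsilon^2m}\to0 .$$

Also $m^{1/2}x_m$ is bounded in probability, by (3.2). So (4.2) yields

$$(1-\rho)\,m^{1/2}\Delta\le\rho\,m^{1/2}|x_m|+A\,m^{1/2}S\to0\quad\text{in probability}.$$

With probability tending to one, $|x_{N+1}-x_m|\le\Delta$. Hence $\nu^{1/2}x_{N+1}$ has the same limit law as $m^{1/2}x_m$. ∎

*Proof of Theorem 1.* This is the usual argument of Chow and Robbins [5]. Write $N=N_{d,\gamma}$ and fix an outcome for which (3.4) holds. Since $V_n$ has a finite limit, $N$ is finite. Since every $V_n$ is positive, $N\to\infty$ as $d\to0$. For $N\ge2$ the definition of $N$ gives

$$K_\gamma^2V_N\le d^2N<K_\gamma^2V_{N-1}+d^2,$$

and both bounds tend to $K_\gamma^2V$. ∎

*Proof of Theorem 2.* By Theorem 1, Lemma 1 applies with $N=N_{d,\gamma}$ and $\nu=K_\gamma^2V/d^2$. Thus

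$$P(|x_{N+1}|\le d)=P\big(\nu^{1/2}|x_{N+1}|\le K_\gamma V^{1/2}\big)\to1-2\gamma.\qquad∎$$

For (3.5), write $T=T_{d,\gamma}$. The proof of Theorem 1, with $t_n^2V_n$ in place of $V_n$, gives the first limit. Lemma 1 with $\nu=K_\gamma^2\alpha_1^2V/d^2$ then gives $\nu^{1/2}x_{T+1}\Rightarrow\mathcal N(0,V)$. In particular $h(x_{T+1})\to\alpha_1$ in probability, so $\nu^{1/2}M(x_{T+1})\Rightarrow\mathcal N(0,\alpha_1^2V)$. Since $\nu^{1/2}d=K_\gamma\alpha_1V^{1/2}$, the second limit follows.

## 5. Proofs of the Three Classical Results

A reader who accepts (3.1)–(3.3), as is done in [17], may omit this section. We use Kronecker's lemma, the convergence of nonnegative supermartingales, and the following two theorems (see [8], Theorem 2.18 and Corollary 3.1).

*Strong law.* If $W_j$ are martingale differences and $\sum E(W_j^2)/j^2<\infty$, then $n^{-1}\sum_{j\le n}W_j\to0$ w.p.1.

*Central limit theorem.* For $1\le j\le n$, let $X_{nj}$ be square integrable and $\mathcal F_{j+1}$-measurable, with $E(X_{nj}\mid\mathcal F_j)=0$. Suppose that, in probability, $\sum_jE(X_{nj}^2\mid\mathcal F_j)$ tends to a constant $V$ and $\sum_jE(X_{nj}^21_{\{|X_{nj}|>\varepsilon\}}\mid\mathcal F_j)\to0$ for each $\varepsilon>0$. Then $\sum_jX_{nj}\Rightarrow\mathcal N(0,V)$.

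Put $a=A\alpha_1>\frac12$ and $\beta_n=Ah(x_n)$, so that $0<\beta_n\le AB$. The procedure becomes

$$x_{n+1}=(1-\beta_n/n)\,x_n-AZ_n/n, \tag{5.1}$$

and by induction each $x_n$ is square integrable.

*Proof of* (3.1). We use the supermartingale argument of Robbins and Siegmund [14]. Fix an integer $n_0\ge AB$. For $n\ge n_0$, (5.1) gives $E(x_{n+1}^2\mid\mathcal F_n)\le(1-\beta_n/n)x_n^2+A^2w/n^2$. Hence

$$x_n^2+\sum_{j=n_0}^{n-1}\frac{\beta_jx_j^2}j+A^2w\sum_{j\ge n}\frac1{j^2}$$

is a nonnegative supermartingale and has a finite limit w.p.1. The middle term is then increasing and bounded, so it converges, and therefore $x_n^2$ converges too. If $\lim x_n^2$ were positive, C5 would eventually keep $\beta_jx_j^2=Ax_jM(x_j)$ above a positive constant, and the middle term would diverge. ∎

Both remaining results follow from a comparison of $x_n$ with a weighted sum of the errors. Comparisons of this kind are standard; see Sacks [16], Ruppert [15], and Polyak and Juditsky [11]. Let

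$$\xi_1=0,\qquad \xi_{n+1}=-An^{-a}\sum_{j=1}^nj^{a-1}Z_j .$$

Since $\sum_{j\le n}j^{2a-2}\sim n^{2a-1}/(2a-1)$, we have $E(\xi_n^2)=O(1/n)$.

**Lemma 2.** *Assume* C3–C11 *and let* $\frac12<p<a$. *There are a finite random variable* $G$ *and random variables* $r_n\ge0$ *with* $E(r_n)=o(n^{-1/2})$ *such that, w.p.1,*

$$|x_{n+1}-\xi_{n+1}|\le Gn^{-p}+r_n\quad\text{for all }n\ge1 .$$

*Proof.* We have $\xi_{n+1}=(1-1/n)^a\xi_n-AZ_n/n$. Subtracting this from (5.1) removes the noise term, and $D_n=x_n-\xi_n$ satisfies

$$D_{n+1}=(1-\beta_n/n)D_n+\eta_n\xi_n/n,\qquad \eta_n=n[1-(1-1/n)^a]-\beta_n .$$

By (3.1), $\beta_n\to a$ w.p.1. Since $a>p$, we have $0\le1-\beta_n/n\le(1-1/n)^p$ from some random index $n_1$ on. For $n\ge n_1$, then,

$$n^p|D_{n+1}|\le(n-1)^p|D_n|+n^{p-1}|\eta_n\xi_n| .$$

Summing gives the stated bound, with

$$G=\max_{k\le n_1}(k-1)^p|D_k|,\qquad r_n=n^{-p}\sum_{j=1}^nj^{p-1}|\eta_j\xi_j| .$$

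The $\eta_j$ are bounded by a constant and tend to zero w.p.1, so $E(\eta_j^2)\to0$. By the Schwarz inequality, $E|\eta_j\xi_j|=o(j^{-1/2})$. As $p>\frac12$, it follows that $E(r_n)=o(n^{-1/2})$. ∎

*Proof of* (3.2). By Lemma 2, $n^{1/2}(x_{n+1}-\xi_{n+1})\to0$ in probability. It therefore suffices to apply the central limit theorem to

$$n^{1/2}\xi_{n+1}=-\sum_{j=1}^nu_{nj}Z_j,\qquad u_{nj}=An^{1/2-a}j^{a-1}.$$

Here $\max_ju_{nj}\to0$ and $\sum_ju_{nj}^2\to A^2/(2a-1)$. By (3.1) and C8, the conditional variance $\sum_ju_{nj}^2v(x_j)$ tends to $V$ w.p.1.

Fix $\varepsilon,R>0$. For large $n$, the Lindeberg sum $\sum_ju_{nj}^2L(x_j,\varepsilon/u_{nj})$ is at most $\sum_ju_{nj}^2L(x_j,R)$. Because $L\le w$ and $x_j\to0$, its upper limit is w.p.1 at most

$$\frac{A^2}{2a-1}\,\lim_{\delta\downarrow0}\,\sup_{|x|\le\delta}L(x,R).$$

By C9 this tends to zero as $R\to\infty$. ∎

*Proof of* (3.3). By (4.1),

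$$\frac{y_j''-y_j}{c_j}=h(x_j+c_j)+\big[h(x_j+c_j)-h(x_j)\big]\frac{x_j}{c_j}+\frac{Z_j''}{c_j}-\frac{Z_j}{c_j}.$$

The first term tends to $\alpha_1$ w.p.1. The averages of the last two terms tend to zero by the strong law, since $\sum(jc_j)^{-2}<\infty$.

The second term is at most $B|x_j|/c_j$ in absolute value. By Lemma 2,

$$|x_{n+1}|\le Gn^{-p}+\big(|\xi_{n+1}|+r_n\big),$$

and the expression in parentheses has mean $O(n^{-1/2})$. Since $\lambda<\frac12<p$, the series $\sum|x_j|/(jc_j)$ converges w.p.1. By Kronecker's lemma the averages of the second term also tend to zero. As $\alpha_1>1/(2A)$, we conclude that $t_n\to\alpha_1$ w.p.1.

Finally, $q(x)=E[Y(x)^2]=M(x)^2+v(x)$ is continuous at $0$, with $q(0)=\sigma^2$. By C12 and (4.1), $E[Y(x)^4]$ is bounded on some interval $|x|<\varepsilon$. Hence

$$W_j=[y_j^2-q(x_j)]\,1_{\{|x_j|<\varepsilon\}}$$

are martingale differences with bounded variances, and their averages tend to zero by the strong law. With probability one, the indicators are eventually $1$ and $q(x_j)\to\sigma^2$. Thus $n^{-1}\sum_{j\le n}y_j^2\to\sigma^2$. The same argument applies to $y_j''$, with $x_j+c_j$ in place of $x_j$. Therefore $s_n^2\to\sigma^2$ w.p.1. ∎

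## References

1. Anscombe, F. J.: Large-sample theory of sequential estimation. Proc. Cambridge Philos. Soc. **48**, 600–607 (1952).
2. Blanchet, J., Glynn, P., Yang, W.: Extending subsampling to sequential stopping. arXiv:2609.00717 (2026).
3. Blum, J. R.: Approximation methods which converge with probability one. Ann. Math. Statist. **25**, 382–386 (1954).
4. Burkholder, D. L.: On a class of stochastic approximation processes. Ann. Math. Statist. **27**, 1044–1059 (1956).
5. Chow, Y. S., Robbins, H.: On the asymptotic theory of fixed-width sequential confidence intervals for the mean. Ann. Math. Statist. **36**, 457–462 (1965).
6. Csörgő, M.: On the strong law of large numbers and the central limit theorem for martingales. Trans. Amer. Math. Soc. **131**, 259–275 (1968).
7. Glynn, P. W., Whitt, W.: The asymptotic validity of sequential stopping rules for stochastic simulations. Ann. Appl. Probab. **2**, 180–198 (1992).
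8. Hall, P., Heyde, C. C.: Martingale Limit Theory and Its Application. New York: Academic Press (1980).
9. Kushner, H. J., Yin, G.: Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed. New York: Springer (2003).
10. McLeish, D. L.: Functional and random central limit theorems for the Robbins-Munro process. J. Appl. Probab. **13**, 148–154 (1976).
11. Polyak, B. T., Juditsky, A. B.: Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. **30**, 838–855 (1992).
12. Rényi, A.: On the asymptotic distribution of the sum of a random number of independent random variables. Acta Math. Acad. Sci. Hungar. **8**, 193–199 (1957).
13. Robbins, H., Monro, S.: A stochastic approximation method. Ann. Math. Statist. **22**, 400–407 (1951).
14. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, 233–257. New York: Academic Press (1971).
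15. Ruppert, D.: Almost sure approximations to the Robbins-Monro and Kiefer-Wolfowitz processes with dependent noise. Ann. Probab. **10**, 178–187 (1982).
16. Sacks, J.: Asymptotic distribution of stochastic approximation procedures. Ann. Math. Statist. **29**, 373–405 (1958).
17. Sielken, R. L., Jr.: Stopping times for stochastic approximation procedures. Z. Wahrscheinlichkeitstheorie verw. Geb. **26**, 67–75 (1973).
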